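# Moving Directions in Successive Convex Relaxation Methods for Nonconvex Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Tunçel made their successive SDP and semi-infinite LP relaxation methods implementable by fixing a δ-net of directions for each accuracy. The size of such a net is exponential in the dimension $n$ and unbounded as the accuracy increases. We let the directions move from one iteration to the next and discard the old inequalities. For $n\ge2$ and a compact feasible region given by a compact convex set and quadratic inequalities, we prove the following. The $2n$ coordinate directions are always used and are not counted.

- *With $n$ directions per iteration, chosen independently of the instance and of any accuracy, the intersection of the relaxations is exactly the convex hull of the feasible region. With $n$ directions in any prescribed neighborhood of the objective direction, the upper bounds converge to the optimal value. Both statements fail with $n-1$ directions.*

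Our iteration bound for $n$ directions is a tower of exponentials, so we also study the trade-off between directions and iterations.

- *For normalized data, $O(n\log N)$ directions per iteration and $N^{O(n)}$ iterations give an upper bound at most $1/N$ above the optimal value with constraint tolerance $n^{3/2}/(2N)$. In the worst case over instances with arbitrarily many constraints, a fixed direction set needs $N^{\Omega(n)}$ members for this accuracy when $N\ge16n^5$. For fixed $n$, polynomially many iterations require $\Omega(\log N/\log\log N)$ directions per iteration.*

**Key words** Nonconvex Quadratic Optimization, Successive Convex Relaxation, Lift-and-Project, Constraint Dropping, Time-Space Trade-off

## 1 Introduction.

We consider the quadratic optimization problem

$$\text{maximize } c^Tx \ \text{ subject to } x\in F\equiv\{x\in C_0: p(x)\le0\ (\forall p\in\mathcal P_F)\}. \tag{1}$$

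Here $C_0\subset R^n$ is a nonempty compact convex set and $\mathcal P_F$ is a set of quadratic functions. Kojima and Tunçel [5] extended the Lovász–Schrijver procedures [7] to this problem. Their SSDP (Successive Semidefinite Programming) and SSILP (Successive Semi-Infinite Linear Programming) Relaxation Methods multiply pairs of supporting inequalities of the current relaxation $C_k$ and linearize the products to obtain $C_{k+1}$.

In [6] they restricted one factor of each product to the coordinate directions and the other to a fixed finite set $D_1$. Their main results, Theorems 3.3 and 3.5 of [6], are as follows.

- For each instance and each open convex $U\supseteq F$, there is a $\delta>0$ such that $C_k\subseteq U$ for some $k$ whenever $D_1$ is a δ-net of the unit sphere.
- For each instance, $\epsilon>0$ and spherical neighborhood of $c$, a sufficiently fine net of that neighborhood gives an upper bound within $\epsilon$ of the optimal value.

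The number of subproblems in an iteration and the size of each subproblem grow with $|D_1|$, which has order at least $\delta^{-(n-1)}$. Kojima and Takeda [4] bounded the number of iterations of the conceptual methods, and Tunçel and Xu [13] extended their bounds to the discretized methods. The implementations [10, 11] use few directions and adjust them during the run; I know of no proof that they converge to the global optimum.

This paper shows that the net can be replaced by $n$ directions that change with $k$ (Theorems 3.2 and 3.3). One sequence of directions serves all instances and all accuracies, and the subproblems never grow. The number $n$ is optimal. Theorem 3.4 bounds the number of iterations in terms of the number of directions. Theorem 3.5 gives lower bounds; in particular, no choice of a fixed set, net or not, has a size independent of the accuracy.

Several ingredients have precedents. Dropping cuts is classical in convex programming [12]. Galesi, Pudlák and Thapen [3] showed that cutting-plane refutations of Boolean formulas need only a constant number of inequalities in memory. Sweeping a face and tilting its cuts so that they become globally valid is a technique of integer programming; see [1, 2]. Those arguments rely on integrality, whereas here the depth of each cut has to be controlled quantitatively. Lemma 4.1 is a form of the basic column property of the matrices in [7].

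Section 2 fixes notation, and Section 3 states the results. Section 4 contains the lemmas. Section 5 proves the upper bounds and Section 6 the lower bounds.

## 2 Notation, Symbols and Conditions.

Let $Q_p$ be the symmetric matrix of the quadratic part of a quadratic function $p$, and let $Q\bullet Z=\operatorname{tr}(QZ)$.

**Condition 2.1** We have $n\ge2$ and $\|c\|=1$. The spectral norm of $Q_p$ is at most $1$ for every $p\in\mathcal P_F$. The number $R>0$ is an upper bound on the diameter of $C_0$.

The norm conditions are only normalizations. We allow $\mathcal P_F$ to be infinite and $F$ to be empty. As in [6], the subproblems are assumed to be solved exactly. They are ordinary SDPs or LPs when, for example, $\mathcal P_F$ is finite and $C_0$ is a polytope.

Let $D_I=\{\pm e_1,\dots,\pm e_n\}$, and let $D(c,\kappa)$ be the set of unit vectors within distance $\kappa$ of $c$. Put $\alpha(C,d)=\sup\{d^Tx:x\in C\}$, with $\alpha(\emptyset,d)=-\infty$, and

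$$\begin{aligned}
\mathcal P^L(C,D)&=\{d^Tx-\alpha(C,d): d\in D\},\\
\mathcal P^2(C,D,D')&=\{-(d^Tx-\alpha(C,d))(d'^Tx-\alpha(C,d')): d\in D,\ d'\in D'\},\\
\widehat F^L(C_0,\mathcal P)&=\{x\in C_0:\ \exists Z=Z^T,\ p(x)+Q_p\bullet Z\le0\ (\forall p\in\mathcal P)\}.
\end{aligned}$$

The set $\widehat F(C_0,\mathcal P)$ is defined like $\widehat F^L(C_0,\mathcal P)$, with $Z$ positive semidefinite. These are the relaxations of [6], written with $Z=X-xx^T$. Positive multiples of a direction give the same relaxations, so we identify them.

For $\psi\ge0$ let

$$F(\psi)=\{x\in C_0:p(x)\le\psi\ (\forall p\in\mathcal P_F)\},\qquad \zeta^*(\psi)=\alpha(F(\psi),c),\qquad\zeta^*=\zeta^*(0).$$

The sets $F(\psi)$ are compact and nested, and their intersection over $\psi>0$ is $F$. Hence

$$\alpha(F(\psi),d)\downarrow\alpha(F,d)\quad\text{as }\psi\downarrow0, \tag{2}$$

and $F(\psi)=\emptyset$ for small $\psi>0$ if $F=\emptyset$. For an integer $N\ge2$, we say that a bound $\zeta$ has *accuracy $N$* if

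$$\zeta\le\zeta^*(\psi_N)+\frac RN,\qquad\text{where }\psi_N=\frac{n^{3/2}R^2}{2N}. \tag{3}$$

## 3 Main Results.

A *schedule* is a sequence $D^0,D^1,\dots$ of finite sets of directions.

**Algorithm 3.1** (SSDP or SSILP Relaxation Method with moving directions)

Step 0: Choose a schedule. Let $k=0$.

Step 1: If $C_k=\emptyset$, put $C_j=\emptyset$ for all $j>k$ and stop. Otherwise compute $\alpha(C_k,d)$ for $d\in D_I\cup D^k$.

Step 2: Let $\mathcal P_k=\mathcal P^L(C_k,D_I)\cup\mathcal P^2(C_k,D_I,D^k)$.

Step 3: Let $C_{k+1}=\widehat F(C_0,\mathcal P_F\cup\mathcal P_k)$ in the SSDP version, and $C_{k+1}=\widehat F^L(C_0,\mathcal P_F\cup\mathcal P_k)$ in the SSILP version.

Step 4: Increase $k$ by one and return to Step 1.

A constant schedule gives Algorithms 3.1 and 3.2 of [6] with $D_0=D_I$. If $|D^k|\le r$ for all $k$, an iteration solves at most $2n+r$ convex programs, each with at most $2n(r+1)$ added inequalities. Only the numbers computed in Step 1 pass to the next iteration. Define

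$$\zeta_k=\alpha(C_k,c),\qquad \Pi_k=\{x: d^Tx\le\alpha(C_k,d)\ (\forall d\in D^k)\},\qquad \widehat C_k=C_0\cap\Pi_0\cap\dots\cap\Pi_k .$$

The set $\widehat C_k$ records the output and never enters a subproblem. Taking $Z=O$ shows inductively that $\operatorname{c.hull}(F)\subseteq C_k\subseteq\Pi_k$.

All results below hold for both versions of the algorithm, under Condition 2.1.

**Theorem 3.2** *There is a schedule with $|D^k|\le n$ for all $k$, depending only on $n$, such that for every instance*

$$\bigcap_kC_k=\bigcap_k\widehat C_k=\operatorname{c.hull}(F).$$

*In particular, for each open convex $U\supseteq F$ we have $F\subseteq\widehat C_k\subseteq U$ for all large $k$. If $F=\emptyset$, the algorithm stops.*

**Theorem 3.3** *Let $\kappa>0$. There is a schedule with $c\in D^k\subseteq D(c,\kappa)$ and $|D^k|\le n$ for all $k$, depending only on $n$, $c$ and $\kappa$, such that $\zeta_k\downarrow\zeta^*$ for every instance with objective vector $c$.*

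Both theorems follow from a quantitative statement. A *$(c,N)$-block of length $L$* is a list of $L$ subsets of $D(c,1/N)$, each containing $c$, with the following property. For every instance and every $k$, if the list is used as $D^k,\dots,D^{k+L-1}$, then $\zeta_{k+L}$ has accuracy $N$.

**Theorem 3.4**

*(i) For every $N\ge2$ there is a $(c,N)$-block with at most $n$ directions in each set and length at most $J_1J_2\cdots J_n$, where $J_1=16N$ and $J_{i+1}=8N2^{J_i}$.*

*(ii) Let $N=K^m$ with integers $K\ge2$ and $m\ge1$. There is a $(c,N)$-block with at most $2(n-1)m$ directions in each set and length at most $2^{20K(n-1)m}$.*

Taking $m=1$ gives $2n-2$ directions and $2^{O(nN)}$ iterations. Taking $K=2$ gives $2(n-1)\log_2N$ directions and $N^{40(n-1)}$ iterations. Section 5 also shows that $(3N)^n$ blocks, each followed by one extra iteration, bring $\widehat C_k$ within distance $2R/N$ of $\operatorname{c.hull}(F(\psi_N))$.

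Our lower bounds allow more than Algorithm 3.1 does. Put $E^k=D_I\cup D^k$. A *run* is any sequence of convex sets $C_k\subseteq C_0$, starting at $C_0$, such that

$$C_{k+1}\supseteq\widehat F\big(C_0,\ \mathcal P_F\cup\mathcal P^L(C_k,E^k)\cup\mathcal P^2(C_k,E^k,E^k)\big). \tag{4}$$

Thus all pairwise products may be used. The schedule may depend on the instance and on the iterates in any way.

**Theorem 3.5**

*(i) There is an instance, with $C_0$ a simplex and one quadratic constraint, such that $\zeta^*<0\le\zeta_k$ for all $k$ in every run with $|D^k|\le n-1$ for all $k$.*

*Next let $N\ge64n^{5/2}$ and $\tau=n^{5/4}N^{-1/2}$. There is an instance with $C_0=[0,1]^n$, $R=\sqrt n$ and finite $\mathcal P_F$ such that every run in which $\zeta_T$ has accuracy $N$ satisfies:*

*(ii) $|D^0\cup\dots\cup D^{T-1}|\ge(2\tau)^{-(n-1)}-1$;*

*(iii) if $|D^k|\le r$ for all $k$, then $12(1+\ln T)\ge(64\tau)^{-1/(r+1)}$.*

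For $N\ge16n^5$, the bound in (ii) is at least $N^{(n-1)/4}-1$. A fixed direction set must be this large. It also follows that the total of $N^{O(n)}$ subproblems in Theorem 3.4(ii) with $K=2$ is optimal in this range, up to the constant in the exponent.

**Corollary 3.6** *Fix $n$. Let $T(r,N)$ be the least number of iterations in which Algorithm 3.1, with at most $r$ directions per iteration, can guarantee accuracy $N$ on all instances.*

*(i) For fixed $r\ge2n-2$ and $m=\lfloor r/(2n-2)\rfloor$, as $N\to\infty$,*

$$\exp\big(\Omega(N^{1/(2r+2)})\big)\le T(r,N)\le\exp\big(O(N^{1/m})\big).$$

*(ii) For $T(r,N)$ to be polynomial in $N$, some $r=O(\log N)$ is sufficient, and $r=\Omega(\log N/\log\log N)$ is necessary.*

*Proof:* Accuracy $N'\ge N$ implies accuracy $N$. For the upper bounds, apply Theorem 3.4(ii) with $K=\lceil N^{1/m}\rceil$, and with $K=2$ and $m=\lceil\log_2N\rceil$, respectively. The lower bounds follow from Theorem 3.5(iii). ∎

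**Remark 3.7** Unlike the sets in [6], our $C_k$ need not be nested, and the monotone approximation is $\widehat C_k$. In the SSILP version one cannot require $C_k$ itself to approach $\operatorname{c.hull}(F)$ with boundedly many directions. If $C_0$ is a square and $F$ is a disk given by one inequality, then $C_k$ is a projection of a polyhedron with boundedly many inequalities. It therefore has boundedly many vertices.

## 4 Lemmas.

### 4.1 Outline of the Proofs.

One iteration cuts into any small cap of the current polyhedron that contains no nearly feasible point (Lemma 4.4). With one more direction in memory, we can sweep across a cap that is wider in one coordinate, although the resulting cut is shallow (Lemma 4.5). With yet another direction, we can repeat a shallow cut until it is deep (Lemma 4.6). Sweeps alone give Theorem 3.4(i), and alternating the two operations gives Theorem 3.4(ii).

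For Theorem 3.5(iii), we trace the final bound backwards through the iterations and obtain a martingale with few values at each time. Lemma 4.7 bounds its variation.

In Sections 4.2, 4.3 and 5 we assume $R=1$. This loses nothing: dilate $C_0$ by $1/R$ and replace $p(x)$ by $p(Rx)/R^2$. The matrices $Q_p$ and the directions do not change, and the sets $C_k$ are dilated.

### 4.2 Basic Properties of Algorithm 3.1.

**Lemma 4.1** *Let $x\in C_{k+1}$, and let $Z$ be a matrix certifying this in Step 3. Then $x\pm Ze_j\in\Pi_k$ for $j=1,\dots,n$. In particular, $C_{k+1}\subseteq\Pi_k$.*

*Proof:* Put $s(d)=\alpha(C_k,d)-d^Tx$. The linear inequalities give $s(\pm e_j)\ge0$. Moreover $s(e_j)+s(-e_j)\le1$, since this sum is the width of $C_k$ in direction $e_j$. For $d\in D^k$, the linearized products read

$$-s(e_j)s(d)\le e_j^TZd\le s(-e_j)s(d).$$

If $s(e_j)+s(-e_j)>0$ for some $j$, this implies $s(d)\ge0$. Otherwise $C_k=\{x\}$ and $s(d)=0$. In both cases $|d^TZe_j|\le s(d)$ for all $j$. ∎

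For a finite set $H$ of directions, an *$H$-polyhedron* is a set of the form $\{x:d^Tx\le\beta_d\ (\forall d\in H)\}$.

**Lemma 4.2** *Suppose that an $H$-polyhedron $P$ contains $C_k$ and that $H\subseteq D^j$ for $k\le j<k'$. Then $C_{j+1}\subseteq\Pi_j\subseteq P$ for $k\le j<k'$.*

*Proof:* If $C_j\subseteq P$ and $H\subseteq D^j$, then $\Pi_j\subseteq P$. Apply Lemma 4.1 and induction. ∎

### 4.3 Routines for Cutting Caps.

Fix $N\ge2$, and put $h=1/N$ and $\psi=\psi_N=n^{3/2}h/2$. Fix an orthonormal basis $b_1,\dots,b_n$ with $b_n=c$. The *normal* of an affine function $\ell(x)=\beta-u^Tx$ is the vector $u$.

Let $w\in(0,\infty]^{n-1}$. A pair $(P,\ell)$, with $P$ a polyhedron and $\ell$ affine, is a *$w$-cap* if $\ell\ge0$ on $P$ and the set

$$\operatorname{cap}(P,\ell)=\{x\in P:\ell(x)\le1\}$$

is disjoint from $F(\psi)$, has width at most $h$ in direction $b_n$, and has width at most $w_i$ in direction $b_i$ for each $i<n$.

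**Definition 4.3** A *routine of type $(L,q,\rho)$* assigns to every vector $u$ with $c^Tu>0$ a list $A_1(u),\dots,A_L(u)$ of sets of at most $q$ vectors. Each of these vectors is a positive multiple of $u+a$ for some $a\perp c$ with $\|a\|\le\rho$. The list does not depend on the instance.

The routine has *depth $\gamma$ on $w$-caps* if the following holds for every instance, schedule, $k$ and $H$. Suppose that $(P,\ell)$ is a $w$-cap, $P$ is an $H$-polyhedron containing $C_k$, and $\ell$ has normal $u$ with $c^Tu>0$. If

$$D^{k+j-1}\supseteq H\cup A_j(u)\qquad(j=1,\dots,L),$$

then $\ell\ge\gamma$ on $C_{k+L}$.

All depths below have the form $2^{-J}$ with $J$ a positive integer.

**Lemma 4.4** *The routine of type $(1,0,0)$ has depth $1/2$ on $(h,\dots,h)$-caps.*

*Proof:* Suppose that $x\in C_{k+1}$ has $\ell(x)<1/2$, and let $Z$ be its certificate. By Lemmas 4.1 and 4.2, both points $x\pm Ze_j$ lie in $P$. The values of $\ell$ at these points are nonnegative and sum to $2\ell(x)<1$. Hence both points lie in $\operatorname{cap}(P,\ell)$, and so does $x$.

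The cap has diameter at most $\sqrt n\,h$, so $\|Ze_j\|\le\sqrt n\,h/2$. For each $p\in\mathcal P_F$,

$$p(x)\le-Q_p\bullet Z\le\sum_{j=1}^n\|Q_pe_j\|\,\|Ze_j\|\le\psi .$$

Thus $x\in F(\psi)\cap\operatorname{cap}(P,\ell)$, a contradiction. ∎

**Lemma 4.5** (Sweeping) *Suppose that a routine of type $(L,q,\rho)$ has depth $\gamma$ on $w$-caps. Let $i<n$, and let $K\ge2$ be an integer. Assume that $W\equiv Kw_i\le1$ and $\rho\le1/w_i$. Obtain $w'$ from $w$ by replacing $w_i$ with $W$ if $W<1$, and with $\infty$ if $W=1$. Put $J=8K/\gamma$. Then some routine of type $(JL,\,q+1,\,1/(2W))$ has depth $2^{-J}$ on $w'$-caps.*

*Proof:* (i) *The list.* Given $u$, let

$$M_j=4K2^j,\qquad u_j=M_ju-(2/w_i)\,b_i\qquad(j=0,\dots,J).$$

The new list consists of rounds $j=0,\dots,J-1$. Round $j$ is the old list for $u_{j+1}$, with $u_j$ added to every set.

The vector $u_j/M_j$ differs from $u$ by a vector orthogonal to $c$ of norm at most $1/(2W)$. If $a\perp c$ and $\|a\|\le\rho$, then $(u_{j+1}+a)/M_{j+1}$ differs from $u$ by a vector orthogonal to $c$ of norm at most $3/(8W)$. So the new routine has the stated type.

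(ii) *The first inequality.* Let $(P,\ell)$ be a $w'$-cap as in Definition 4.3. By Lemma 4.2, the convex set $G=C_0\cap P$ contains $C_k,\dots,C_{k+JL}$. If $\ell>1/2$ on $G$, we are done. Otherwise choose $y\in G$ with $\ell(y)\le1/2$, and put

$$\xi(x)=2b_i^T(x-y)/w_i .$$

The set $G\cap\{\ell\le1\}$ has width at most $W$ in direction $b_i$. For $W<1$ this is part of the hypothesis, and for $W=1$ it follows from $R=1$. Hence

$$|\xi|\le2K\quad\text{on }G\cap\{\ell\le1\}. \tag{5}$$

If $x\in G$ and $\ell(x)>1$, then the point $y+(x-y)/(2\ell(x))$ lies in $G\cap\{\ell\le1\}$, so $|\xi(x)|\le4K\ell(x)$. Therefore $|\xi|\le2K+4K\ell$ on $G$. Define

$$\phi_j=\xi+2K-j\gamma+M_j\ell .$$

This affine function has normal $u_j$, and $\phi_0\ge0$ on $G$.

(iii) *One round.* Assume that $j<J$ and $\phi_j\ge0$ on $C_{k+jL}$. Let

$$P'=P\cap\{\phi_j\ge0\},\qquad \ell'=\phi_j+M_j\ell .$$

Then $P'$ is an $(H\cup\{u_j\})$-polyhedron containing $C_{k+jL}$. The function $\ell'$ has normal $u_{j+1}$ and is nonnegative on $P'$.

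On $\operatorname{cap}(P',\ell')$, both $\phi_j$ and $M_j\ell$ take values in $[0,1]$. It follows that $\operatorname{cap}(P',\ell')\subseteq\operatorname{cap}(P,\ell)$. It also follows that

$$\xi+2K-j\gamma=\phi_j-M_j\ell\in[-1,1]$$

on this set, so its width in direction $b_i$ is at most $w_i$. Thus $(P',\ell')$ is a $w$-cap. The old routine gives $\phi_{j+1}=\ell'-\gamma\ge0$ on $C_{k+(j+1)L}$.

(iv) *The last inequality.* By induction, $\phi_J=\xi-6K+M_J\ell\ge0$ on $C_{k+JL}$. At a point of this set with $\ell\le1$, inequality (5) gives $\ell\ge4K/M_J=2^{-J}$. At the other points $\ell>1$. ∎

**Lemma 4.6** (Repetition) *If a routine of type $(L,q,\rho)$ has depth $\gamma$ on $w$-caps, then some routine of type $(L/\gamma,\,q+1,\,\rho)$ has depth $1/2$ on $w$-caps.*

*Proof:* The new list for $u$ consists of $1/\gamma$ copies of the old list for $2u$, with $u$ added to every set. It has the stated type.

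Let $(P,\ell)$ be a $w$-cap as in Definition 4.3, and put $t_j=j\gamma/2$. We show that $\ell\ge t_j$ on $C_{k+jL}$ for $0\le j\le1/\gamma$. This is clear for $j=0$. Assume it for some $j<1/\gamma$, and let

$$P'=P\cap\{\ell\ge t_j\},\qquad\ell'=2(\ell-t_j).$$

By Lemma 4.2, $P'$ is an $(H\cup\{u\})$-polyhedron containing $C_{k+jL}$. Since $t_j<1/2$, we have $\operatorname{cap}(P',\ell')\subseteq\operatorname{cap}(P,\ell)$, so $(P',\ell')$ is a $w$-cap. The old routine gives $\ell'\ge\gamma$, that is, $\ell\ge t_{j+1}$, on $C_{k+(j+1)L}$. ∎

### 4.4 Martingales with Few Values.

A $[0,1]$-valued martingale with $T$ steps can have expected variation of order $\sqrt T$ [8]. The next lemma gives a much smaller bound when there are few values at each time. Its proof uses the discrete form of Tanaka's formula.

**Lemma 4.7** *Let $T\ge1$ and $\Lambda=12(1+\ln T)$. Let $(a_t)_{t=0}^T$ be a $[0,1]$-valued martingale on a finite probability space, for a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial. Let $\sigma\le T$ be a stopping time. Suppose that, for each $t$, the variable $a_t$ takes at most $q$ values on the event $\{\sigma>t\}$. Then*

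$$V\equiv\mathbb E\sum_{t<\sigma}|a_{t+1}-a_t|\le\Lambda^q\,\mathbb E|a_\sigma-a_0|+q\,\mathbb E\sigma/T .$$

*Proof:* We use induction on $q$. The case $\sigma=0$, which includes $q=0$, is trivial. So let $\sigma\ge1$ and $q\ge1$.

(i) *Truncation.* Put $\mu_t=\Pr(\sigma>t)$, and let $t^*$ be the first index with $\mu_t<T^{-2}$. Replace $\sigma$ by $\min\{\sigma,t^*\}$. This decreases $V$ by at most $1/T\le\mathbb E\sigma/T$, and increases neither $\mathbb E|a_\sigma-a_0|$ nor $\mathbb E\sigma$. We may therefore assume that $\mu_t\ge T^{-2}$ for $t<t^*$ and $\mu_{t^*}=0$, provided that we prove the bound with last term $(q-1)\mathbb E\sigma/T$.

(ii) *Centering.* For $t<t^*$ define the number

$$z_t=\mathbb E[a_t\mid\sigma>t]=\mathbb E[a_\sigma\mid\sigma>t].$$

Let $y_t=a_t-z_t$ for $t<\sigma$, and let $y_\sigma=a_\sigma-z_{\sigma-1}$. Note that $y_0=0$. Put

$$\Delta=\sum_{1\le t<\sigma}|z_t-z_{t-1}|,\qquad B=\mathbb E|a_\sigma-a_0|.$$

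Since $|z_t-a_0|\le B/\mu_t$,

$$\mathbb E|y_\sigma|\le B+B\sum_{t<t^*}\frac{\mu_t-\mu_{t+1}}{\mu_t}\le(2+2\ln T)B. \tag{6}$$

Here the last summand equals $1$, and each other summand is at most $\ln(\mu_t/\mu_{t+1})$.

For $1\le t<t^*$, the martingale property gives $\mathbb E[a_t-z_{t-1};\,\sigma\ge t]=0$. Hence $\mu_t(z_t-z_{t-1})=-\mathbb E[y_\sigma;\,\sigma=t]$. Summing absolute values over $t$, we obtain

$$\mathbb E\Delta\le\mathbb E|y_\sigma|. \tag{7}$$

(iii) *Excursions.* Let $s_t=\operatorname{sign}(y_t)$. Partition $\{0,\dots,\sigma-1\}$ into intervals $[u,v)$ as follows. Each time with $s_t=0$ forms an interval by itself. The other intervals are the maximal stretches of constant nonzero sign. Whether an interval starts at $u$ is determined by $\mathcal F_u$, and its end $v$ is a stopping time.

Among the values of $a_t$ on $\{\sigma>t\}$, at most $q-1$ exceed their weighted average $z_t$, and at most $q-1$ lie below it. So the induction hypothesis applies to an interval of nonzero sign, conditionally on an atom of $\mathcal F_u$, after shifting time and extending the martingale constantly. The resulting bound is trivially true for an interval of sign zero. Summing over all intervals gives

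$$V\le\Lambda^{q-1}\,\mathbb E\sum_{[u,v)}|a_v-a_u|+(q-1)\mathbb E\sigma/T. \tag{8}$$

(iv) *The sum in (8).* Let $S$ be the sum of $|y_v|$ over the interval ends $v<\sigma$. Since $y_0=0$,

$$\sum_{[u,v)}|a_v-a_u|\le2S+|y_\sigma|+\Delta .$$

At an end $v<\sigma$ we have $s_{v-1}y_v\le0$. Therefore

$$S\le\sum_{t<\sigma}\big(|y_{t+1}|-s_ty_{t+1}\big)=|y_\sigma|-\sum_{t<\sigma}s_t(y_{t+1}-y_t)\le|y_\sigma|+\Delta-\sum_{t<\sigma}s_t(a_{t+1}-a_t).$$

The last sum has mean zero, so (7) gives $\mathbb ES\le2\mathbb E|y_\sigma|$. By (6) and (7), the expected sum in (8) is at most $6\mathbb E|y_\sigma|\le\Lambda B$. This completes the induction. ∎

## 5 Proofs of Theorems 3.2, 3.3 and 3.4.

**Lemma 5.1** *Suppose that a routine of type $(L,q,1/2)$ has depth $\gamma$ on $(\infty,\dots,\infty)$-caps. Then there is a $(c,N)$-block of length $2NL/\gamma$ with at most $q+1$ directions in each set.*

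*Proof:* Take $2N/\gamma$ copies of the list for $u=Nc$, and add $c$ to every set. Every direction is a positive multiple of $Nc+a$ with $a\perp c$ and $\|a\|\le1/2$. After normalization it lies in $D(c,1/N)$.

By Lemma 4.2, $\zeta_j$ does not increase during the block. Suppose that its final value exceeds $\zeta^*(\psi)+h$. Then all sets $C_j$ in the block are nonempty. If a copy of the list starts at index $j$, put

$$P=\{x:c^Tx\le\zeta_j\},\qquad \ell(x)=N(\zeta_j-c^Tx).$$

The cap is the slab $\zeta_j-h\le c^Tx\le\zeta_j$, which is disjoint from $F(\psi)$. The routine therefore gives $\zeta_{j+L}\le\zeta_j-\gamma h$. Over the whole block, $\zeta_j$ decreases by at least $2$. This is impossible for nonempty subsets of a set of diameter at most $1$. ∎

*Proof of Theorem 3.4:* (i) Start with Lemma 4.4, and apply Lemma 4.5 with $K=N$ for $i=1,\dots,n-1$. Each application has $w_i=h$, $W=1$ and $\rho\le1/2$, so its hypotheses hold. The $i$th application has $J=J_i$.

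The result is a routine of type $(J_1\cdots J_{n-1},\,n-1,\,1/2)$ with depth $2^{-J_{n-1}}$ on $(\infty,\dots,\infty)$-caps. Lemma 5.1 gives the required block, since $2N2^{J_{n-1}}\le J_n$.

(ii) Start with Lemma 4.4. For $i=1,\dots,n-1$ in turn, apply Lemma 4.5 $m$ times to coordinate $i$. This takes $w_i$ through the values $h,Kh,\dots,K^{m-1}h,\infty$. After each of these $s=(n-1)m$ sweeps except the last, apply Lemma 4.6.

Before the first sweep, $\rho=0$. Before each later sweep, $\rho=1/(2W')$, where $W'$ is the value of $W$ in the preceding sweep. Either $W'=w_i$ or $W'=1$, so the hypothesis $\rho\le1/w_i$ holds.

Every sweep starts from depth $1/2$, and so has $J=16K$. The final routine has $q=2s-1$, $\rho=1/2$ and depth $2^{-16K}$. Lemma 5.1 gives a block with at most $2s$ directions in each set and length

$$2N\big(16K\,2^{16K}\big)^{s}\le\big(32K^2\,2^{16K}\big)^{s}\le2^{20Ks}.$$

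Here we used $2N\le(2K)^s$ and $32K^2\le2^{4K}$. ∎

*Proof of Theorem 3.3:* Concatenate the blocks of Theorem 3.4(i) for all integers $N\ge\max\{2,1/\kappa\}$, in increasing order. Every $D^k$ contains $c$, so $\zeta_k$ is nonincreasing. Also $\zeta_k\ge\zeta^*$. By (2) and (3), the limit is $\zeta^*$. ∎

*Proof of Theorem 3.2:* For $N=2,3,\dots$, choose a $(1/N)$-net of the unit sphere with at most $(3N)^n$ members. Stage $N$ of the schedule goes through the members $c'$ of this net. For each one, it uses a $(c',N)$-block from Theorem 3.4(i), followed by one iteration with direction set $\{c'\}$.

If $F(\psi_N)=\emptyset$, the algorithm stops by the end of stage $N$. By (2), this settles the case $F=\emptyset$.

Otherwise let $k$ be the last iteration of stage $N$, let $x\in\widehat C_k$, and let $d$ be a unit vector. Choose a member $c'$ of the net with $\|d-c'\|\le1/N$, and let $y$ maximize $c'^Ty$ over $F(\psi_N)$. The block for $c'$ gives $c'^T(x-y)\le1/N$. Since $\|x-y\|\le1$, we get $d^T(x-y)\le2/N$. Thus

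$$\alpha(\widehat C_k,d)\le\alpha(F(\psi_N),d)+2/N\qquad\text{for all unit vectors }d .$$

This argument works with any $(c',N)$-blocks, so it also proves the statement following Theorem 3.4.

Letting $N\to\infty$ and using (2), we obtain $\bigcap_k\widehat C_k\subseteq\operatorname{c.hull}(F)$. We already know that $\operatorname{c.hull}(F)\subseteq\bigcap_kC_k\subseteq\bigcap_k\widehat C_k$. Finally, the sets $\widehat C_k$ are compact and nested, so they eventually lie in any open set containing their intersection. ∎

## 6 Proof of Theorem 3.5.

For a run, let $\Pi'_k=\{x:d^Tx\le\alpha(C_k,d)\ (\forall d\in E^k)\}$. Induction on (4) gives $F\subseteq C_k\subseteq\Pi'_k$.

**Lemma 6.1** *Suppose that $x\in C_0$, $x\pm z\in\Pi'_k$, and $p(x)+z^TQ_pz\le0$ for all $p\in\mathcal P_F$. Then $x\in C_{k+1}$.*

*Proof:* Take $Z=zz^T$. Every function $p$ added to $\mathcal P_F$ in (4) is nonpositive on $\Pi'_k$. For such a function, $p(x)+Q_p\bullet Z=\tfrac12(p(x+z)+p(x-z))\le0$. ∎

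*Proof of (i):* Let $\mathbf 1$ be the all-ones vector, and put

$$v_i=3e_i-2\cdot\mathbf 1,\qquad C_0=\operatorname{c.hull}\{0,v_1,\dots,v_n\},\qquad c=\mathbf 1/\sqrt n,\qquad\mathcal P_F=\{1-\|x\|^2\}.$$

We have $c^Tx<0$ on $C_0\setminus\{0\}$. The set $F$ is compact and does not contain $0$, so $\zeta^*<0$. Each $v_i$ belongs to $F$, so $\alpha(C_k,\pm e_j)\ge1$ for all $k$ and $j$.

Suppose that $0\in C_k$ and $|D^k|\le n-1$. Choose a unit vector $z$ orthogonal to $D^k$. Then $\pm z\in\Pi'_k$, and Lemma 6.1 gives $0\in C_{k+1}$. Hence $\zeta_k\ge0$ for all $k$. ∎

*The instance for (ii) and (iii).* Note that $\tau\le1/8$. Let $C_0=[0,1]^n$ and $c=e_n$. Choose a finite subset $Y$ of $\{x\in C_0:x_n\ge\tau\}$ such that every point of that set is within distance $\tau/2$ of $Y$. Let

$$\mathcal P_F=\{\tau^2-\|x-y\|^2:y\in Y\}.$$

The bottom face $\{x\in C_0:x_n=0\}$ lies in $F$. We have $\psi_N=\tau^2/2$, so $F(\psi_N)\subseteq\{x_n<\tau\}$. Also $R/N\le\tau^2$. Accuracy $N$ therefore implies $\zeta_T\le1/2$.

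Since $\Pi'_k\subseteq C_0$, Lemma 6.1 gives the following rule.

$$\text{The midpoint of two points of }\Pi'_k\text{ at distance at least }2\tau\text{ belongs to }C_{k+1}. \tag{9}$$

*Proof of (ii):* We construct bounds that the run cannot improve. The construction adjusts the heights of hyperplanes in the manner of the discrete Minkowski and Monge–Ampère problems; see [9].

Rescale the members of $E^0\cup\dots\cup E^{T-1}$ with positive last coordinate to obtain distinct vectors $(a_i,1)$, $i=0,\dots,M$, where $a_0=0$. Then $M\le|D^0\cup\dots\cup D^{T-1}|$. Suppose, contrary to (ii), that $(M+1)(2\tau)^{n-1}<1$.

Let $\Omega=[0,1]^{n-1}$ and $\eta_i=\max_{y\in\Omega}a_i^Ty$. For $\beta\in R^{M+1}$, put

$$f_\beta(y)=\min_i\,(\beta_i-a_i^Ty)\qquad(y\in\Omega).$$

Call an index $i$ *wide* if it attains this minimum at two points of $\Omega$ at distance at least $2\tau$. Consider the vectors $\beta$ with $\beta_0=1$ such that, for each $i\ge1$, either $\beta_i=\eta_i$, or $\beta_i>\eta_i$ and $i$ is wide. This set is nonempty and closed. It is bounded, because a wide index satisfies $\beta_i\le\eta_i+1$. Choose $\beta$ in it with maximal coordinate sum. Note that $0\le f_\beta\le1$.

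Let $V_i$ be the set of points of $\Omega$ at which $i$ is the unique minimizer. For $i\ge1$, the set $V_i$ has no two points at distance at least $2\tau$. Otherwise we could increase $\beta_i$ slightly, keeping $i$ wide and keeping every other wide index wide. So $V_i$ has volume at most $(2\tau)^{n-1}$.

The sets $V_0,\dots,V_M$ cover $\Omega$ up to finitely many hyperplanes. Hence $V_0$ has volume greater than $(2\tau)^{n-1}$, and the index $0$ is wide.

We claim that $\alpha(C_k,(a_i,1))\ge\beta_i$ for all $i$ and all $k\le T$. For $k=0$, the left side equals $\eta_i+1\ge\beta_i$. Assume the claim for some $k<T$. Then the graph of $f_\beta$ lies in $\Pi'_k$. For directions with positive last coordinate, this follows from the claim. For the other directions, it follows from $f_\beta\ge0$ and the fact that $\Omega\times\{0\}\subseteq C_k$.

If $i$ is wide, rule (9) applied to two points of the graph gives a point $x\in C_{k+1}$ with $(a_i,1)^Tx=\beta_i$. If $i$ is not wide, then $\beta_i=\eta_i$, and this value is attained on the bottom face. The claim follows. For $i=0$ it gives $\zeta_T\ge1$, a contradiction. ∎

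*Proof of (iii):* We first reduce the run to a sequence of convex functions of one variable. For $|y|\le1/2$, let

$$g_k(y)=1-\max\{t:(y+\tfrac12)e_1+te_n\in\Pi'_k\}.$$

The bottom face lies in $\Pi'_k$, so only directions with positive last coordinate restrict this maximum. Hence $g_k$ is the maximum of at most $r+1$ affine functions. Moreover

$$0\le g_k\le1,\qquad g_0\equiv0,\qquad g_T(0)\ge1-\zeta_T\ge1/2 .$$

In particular $T\ge1$. By (9), $g_{k+1}(y)\le\tfrac12(g_k(y-\tau)+g_k(y+\tau))$ for $|y|\le3/8$.

Define $G_k(y)=\max\{g_k(y),\,8|y|-2\}$ for $|y|\le1/2$, and $G_k(y)=8|y|-2$ for all other real $y$. Since $g_k\le1$, we have $G_k(y)=8|y|-2$ whenever $|y|\ge3/8$. Thus $G_k$ is convex and piecewise linear on the real line. Its slopes lie in $[-8,8]$, and at most $r+1$ of them lie in $(-8,8)$. Also

$$G_{k+1}(y)\le\tfrac12\big(G_k(y-\tau)+G_k(y+\tau)\big)\qquad\text{for all real }y. \tag{10}$$

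Indeed, the convex function $8|y|-2$ is at most $G_k$ everywhere, so it is at most the right side of (10). For $|y|\le3/8$, the same is true of $g_{k+1}$.

Next we construct a martingale. Let $\mathcal L_k$ be the finite set of affine pieces of $G_k$, each extended to the real line. Take $\lambda\in\mathcal L_{k+1}$, with slope $a$. By (10), $\lambda$ is majorized by the maximum of the affine functions

$$\tfrac12\big(\lambda'(y-\tau)+\lambda''(y+\tau)\big)\qquad(\lambda',\lambda''\in\mathcal L_k).$$

By linear programming duality, $\lambda$ is majorized by a convex combination of these functions. That combination necessarily has slope $a$.

Draw a pair $(\lambda',\lambda'')$ according to this combination, and let $a',a''$ be its slopes. Let $\lambda^+$ be $\lambda'$ or $\lambda''$ with equal probabilities, and let $a^+$ be its slope. Then $\mathbb Ea^+=a$, and

$$\lambda(0)\le\mathbb E\lambda^+(0)+\tfrac\tau2\,\mathbb E(a''-a')\le\mathbb E\lambda^+(0)+\tau\,\mathbb E|a^+-a| .$$

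Start from a piece $\lambda_0\in\mathcal L_T$ with $\lambda_0(0)=G_T(0)\ge1/2$, and repeat this random step $T$ times. We obtain pieces $\lambda_t\in\mathcal L_{T-t}$ whose slopes $a_t$ form a martingale in $[-8,8]$. Since $\lambda_T(0)\le G_0(0)=0$,

$$\frac12\le\tau\,\mathbb E\sum_{t<T}|a_{t+1}-a_t| .$$

Let $\sigma$ be the first time at which $|a_t|=8$, or $T$ if there is no such time. The martingale is constant from time $\sigma$ on. On $\{\sigma>t\}$, the variable $a_t$ takes at most $r+1$ values. Lemma 4.7, applied to $\tfrac12+a_t/16$, gives

$$\frac12\le16\tau\,(\Lambda^{r+1}+r+1)\le32\tau\Lambda^{r+1},\qquad\Lambda=12(1+\ln T).$$

This is (iii). ∎

## 7 Concluding Discussions.

(A) The bounds of Theorem 3.4 do not depend on the number of constraints. The instance in Theorem 3.5(ii) and (iii) uses this freedom: its number of constraints grows with $N$ and is exponential in $n$. Those lower bounds are therefore in terms of dimension and accuracy, not input length.

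(B) The gain over fixed nets is in the number and size of the subproblems in each iteration. The total work remains exponential in $n$, and we have not tried to optimize the constants.

(C) Two quantitative questions remain open. With exactly $n$ directions, Theorem 3.5(iii) excludes a polynomial iteration bound, but it does not show that a tower of exponentials is needed when $n\ge3$. For a polynomial iteration bound in fixed dimension, the required number of directions is determined up to a factor $O(\log\log N)$; its joint dependence on $n$ and $N$ is not determined.
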